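\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\mP}{{\mathbb P}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mD}{{\mathbb D}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\sP}{{\mathsf P}}
\newcommand{\sR}{{\mathsf R}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\title{Optimal steering with creation and killing:\\ the most likely evolution of a branching cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steering a linear stochastic system between two distributions, at least quadratic cost in input and state, is customarily read as Schr\"odinger's problem for particles with killing and creation. With creation this reading concerns only an expected number of copies, and past the first conjugate point the steering problem has no solution. We determine the evolution that is actually observed when a cloud of $N$ particles is duplicated or removed as a whole, at rates set by the state cost, and the experiment is repeated $e^{Na/2\epsilon}$ times. We assume controllable linear dynamics with noise of intensity $\epsilon$ in the control channel, a state cost that is a quadratic form of any sign plus a bounded continuous function, marginals with finite second moments, and a target of finite entropy. Above a sharp threshold in $a$ the target is observed, and almost all clouds that reach it follow the unique optimal steering whose accumulated cost never exceeds $a$. This steering exists whether or not there are conjugate points. For quadratic cost and centered nondegenerate Gaussian marginals it is a linear feedback, given by a Riccati system with one new unknown, a nonincreasing function of time. This also gives a large-deviation meaning to Gaussian steering problems whose noise matrix is a continuous, positive, nonincreasing scalar multiple of the input matrix. Finally, we obtain the zero-noise limit and, for a class of time-invariant systems, the growth rate over long horizons.
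\end{abstract}

\section{Introduction}

Schr\"odinger's question of 1931 concerns a large cloud of independent diffusing particles which is found, at two instants, in distributions that the diffusion does not connect: how did it most likely travel from one to the other \cite{Sch}? Large deviations turn the question into the minimization of a relative entropy \cite{Fol}, and Girsanov's theorem turns that into minimum-energy steering \cite{Dai}. Chen, Georgiou and Pavon developed the steering problem for linear systems and Gaussian marginals in \cite{I,II,III}. In the third part they add a state cost $x'Qx$ and solve a pair of coupled Riccati equations in closed form. They associate the state cost with killing where it is positive and with creation where it is negative, and they point out that the probabilistic reading is lost when the noise and input matrices differ. Later work treats differing matrices \cite{LT,BECH} and non-Gaussian marginals \cite{TWSH}.

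For killing the reading is exact, because the Feynman--Kac weight is a probability of survival \cite{DGW}; see \cite{CGP22} for the version in which lost particles are also accounted for. For creation the weight is an expected number of copies, and the usual practice is to normalize it and treat it as a probability \cite{AN}. An expectation, however, may be carried by events that are never seen. The difficulty is visible in \cite{III}. The existence theorem there places no condition on $Q$, and one of the examples has $Q$ negative. Yet for $dx=u\,dt+dw$ and $Q=-\omega^2$, the Riccati equation $\dot\Pi=\Pi^2+\omega^2$ has no solution on $[0,1]$ once $\omega\ge\pi$, and the least cost is $-\infty$. A branching population remains finite at such values of $\omega$ \cite{BBHH}, so it still makes sense to ask how it reaches a given target.

We answer this question for a model whose mean is exactly the Feynman--Kac weight of the $N$ particles: each particle can trigger the removal or the duplication of the whole cloud. Under the assumptions listed in the abstract, the probability of ever seeing the target is governed by the \emph{peak} of the accumulated cost, and not by its final value. If the experiment is repeated often enough to see the target, the logarithm of the number of repetitions acts as a budget that the accumulated cost must respect at all times. The resulting steering problem has a unique solution for every $Q$, and this solution is the history of almost every successful cloud. The multiplier of the budget is a nonincreasing weight on the running cost, which is the same as a time-varying scalar mismatch between noise and input. The solution of \cite{III} is observed precisely when it exists and stays within the budget.

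That a line of descent must be viable at every intermediate time is a known principle. It appears for reaction--diffusion fronts \cite{Fre,ES}, for single paths of branching Brownian motion \cite{BBHHR}, and in hierarchical spin glasses \cite{BK}. The closest result known to us is that of Bolthausen and Kistler \cite{BoK}. On a deterministic tree with finitely many levels, they obtain one relative entropy constraint per level for empirical measures, together with a dual formula of Parisi type. Here the tree is driven by the state, time is continuous, both marginals are prescribed, and the rates grow quadratically. Because of this growth the Feynman--Kac weight may have infinite mass and the cost need not be lower semicontinuous. The main step is to show that the multiplier always removes the conjugate points. A different model, in which particles branch individually, leads to unbalanced transport \cite{BL}.

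Section \ref{sec:main} contains the formulation, the main theorems and their proofs. Section \ref{sec:limits} treats small noise and long horizons. Section \ref{sec:ex} solves a scalar problem explicitly and returns to the inertial particles of \cite{III}.

\section{Main results}\label{sec:main}

We consider the system
\begin{equation}\label{eq:sys}
dx(t)=A(t)x(t)dt+B(t)u(t)dt+\sqrt\epsilon\,B(t)dw(t),\qquad x(t)\in\mR^n,\quad t\in[0,1],
\end{equation}
with a state cost $V$ and marginals $\rho_0,\rho_1$. The following assumptions hold throughout.
\begin{itemize}
\item $A$ and $B$ are continuous, and the reachability Gramian $M$ over $[0,1]$ is nonsingular.
\item $V(t,x)=x'Q(t)x+V_0(t,x)$, with $Q$ continuous and symmetric and $V_0$ bounded and continuous.
\item $\rho_0$ and $\rho_1$ have finite second moments, and $\rho_1$ has a density with finite entropy.
\end{itemize}
A \emph{control} $u$ consists of a filtered probability space with a Wiener process $w$, a square integrable initial state, and a progressively measurable input with $\mE\int_0^1\|u\|^2dt<\infty$. Let $\cU$ be the set of controls with $x(0)\sim\rho_0$ and $x(1)\sim\rho_1$. The cost accumulated by time $t$ is
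\[
C_t(u)=\mE\int_0^t\big[\|u(s)\|^2+V(s,x(s))\big]ds .
\]
The problem of \cite{III} is $J=\inf_{\cU}C_1(u)$. We study instead
\begin{equation}\label{eq:budget}
F(a)=\inf\{C_1(u):\ u\in\cU,\ \ C_t(u)\le a\ \text{ for all }t\in[0,1]\},
\end{equation}
whose feasibility threshold is
\[
a_*=\inf_{u\in\cU}\ \max_{0\le t\le1}C_t(u)\ \ge0 .
\]
A \emph{weight} is a function $m(t)=\mu([t,1])$, where $\mu$ is a finite positive measure on $[0,1]$ with $\mu(\{1\})>0$. Thus $m$ is positive and nonincreasing. We set
\[
L_m(u)=\int C_t(u)\,\mu(dt)=\mE\int_0^1m(t)\big[\|u\|^2+V(t,x)\big]dt,\qquad J_m=\inf_{\cU}L_m .
\]

The experiment is as follows. Let $\epsilon>0$ and write $V=V^+-V^-$ in any way with $V^\pm$ continuous and $0\le V^\pm\le c(1+\|x\|^2)$. A \emph{cloud} consists of $N$ particles $x^1,\dots,x^N$ that obey \eqref{eq:sys} independently, with $u=0$. It is removed at rate $\frac1{2\epsilon}\sum_iV^+(t,x^i)$. At rate $\frac1{2\epsilon}\sum_iV^-(t,x^i)$ it is replaced by two copies, which inherit its history and then evolve independently. A \emph{trial} starts from one cloud of independent samples of $\rho_0$.

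A cloud alive at time $1$ is \emph{successful} if its empirical distributions at times $0$ and $1$ are within $\delta_N$ of $\rho_0$ and $\rho_1$ in the Wasserstein distance $W_2$. Here $\delta_N\to0$ slowly enough that $N$ independent samples of $\rho_0$, or of $\rho_1$, pass the corresponding test with probability tending to one. Given $a\ge0$, we run $K=\lceil e^{Na/2\epsilon}\rceil$ independent trials and let $Z_N$ be the total number of successful clouds. For a bounded continuous function $f$ on path space and $\eta>0$, a cloud is \emph{$(f,\eta)$-close} to a control with state $x$ if $|\frac1N\sum_if(x^i)-\mE f(x)|\le\eta$.

\begin{thm}\label{thm:main}
Let $\epsilon>0$. All limits are as $N\to\infty$.
\begin{itemize}
\item[(i)] The probability $p_N$ that one trial yields a successful cloud satisfies $\frac{2\epsilon}N\log p_N\to-a_*$. In particular, $\mP(Z_N=0)\to1$ if $a<a_*$.
\end{itemize}
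If $a>a_*$, then the following hold.
\begin{itemize}
\item[(ii)] Problem \eqref{eq:budget} has a solution $u_a$. The joint law of its state and input is unique, and $u_a(t)$ is a function of $(t,x(t))$. It minimizes $L_m$ over $\cU$ for a weight $m$ that has $m(1)=1$ and is locally constant on $\{t:C_t(u_a)<a\}$.
\item[(iii)] $\frac{2\epsilon}N\log Z_N\to a-F(a)>0$ in probability.
\item[(iv)] For all $f$ and $\eta$, the fraction of successful clouds that are $(f,\eta)$-close to $u_a$ tends to one in probability.
\item[(v)] Suppose that $C_t(u_a)=a$, which happens for some $t$ whenever $F(a)>J$. Then for every $\eta>0$, with probability tending to one, all but a fraction $\eta$ of the successful clouds descend from at most $e^{\eta N}$ clouds alive at time $t$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:gauss}
Let $\epsilon\ge0$, let $V_0$ depend on $t$ only, and let $\rho_0,\rho_1$ be centered Gaussian with covariances $\Sigma_0,\Sigma_1>0$. For every $a>a_*$ there are a weight $m$ and absolutely continuous $P=P'$, $\Sigma$, $C$ on $[0,1]$ such that, with $\Pi=P/m$,
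\begin{subequations}\label{eq:system}
\begin{align}
-\dot P&=A'P+PA-m^{-1}PBB'P+mQ,\label{eq:ric}\\
\dot\Sigma&=(A-BB'\Pi)\Sigma+\Sigma(A-BB'\Pi)'+\epsilon BB',\qquad \Sigma(0)=\Sigma_0,\quad\Sigma(1)=\Sigma_1,\\
\dot C&=\tr\big((\Pi BB'\Pi+Q)\Sigma\big)+V_0,\qquad C(0)=0,\\
C&\le a,\qquad m(1)=1,\qquad m\text{ is locally constant on }\{C<a\}.
\end{align}
\end{subequations}
For every such solution, $u=-B'\Pi x$ is the unique solution of \eqref{eq:budget} and the gain $B'\Pi$ is continuous. If $V_0\le0$ and $0\ne Q(t)\le0$ for all $t$, then $m$ is continuous as well.
\end{thm}

On an interval where $m$ is constant, $\Pi$ and $\epsilon\Sigma^{-1}-\Pi$ obey the two Riccati equations of \cite{III}. On an interval where $m$ is smooth, they obey them with $Q+(\dot m/m)\Pi$ in place of $Q$.

We shall use the standard correspondence between controls and path laws \cite{Fol,Leo}, \cite[Ch.~7]{LS}. For $\epsilon>0$, let $\sR$ be the law of a pair $(x(0),z)$, where $x(0)\sim\rho_0$ and $z$ is an independent Wiener process. This pair determines the state through $dx=Ax\,dt+\sqrt\epsilon B\,dz$. Write $\mD_t$ for the relative entropy of restrictions to $[0,t]$.
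\begin{itemize}
\item[(E1)] If $\mD_1(\sP\|\sR)<\infty$, there is an adapted $u^{\sP}$ such that $w=z-\epsilon^{-1/2}\int u^{\sP}dt$ is a Wiener process under $\sP$. The density process $\ell_t$ of $\sP$ with respect to $\sR$ satisfies, $\sP$-almost surely,
\[
2\epsilon\log(\ell_t/\ell_0)=2\sqrt\epsilon\int_0^t(u^{\sP})'dw+\int_0^t\|u^{\sP}\|^2ds,
\]
and $\mE\int_0^t\|u^{\sP}\|^2ds=2\epsilon\,[\mD_t(\sP\|\sR)-\mD_0(\sP\|\sR)]$.
\item[(E2)] For $u\in\cU$, the law $\sP$ of $(x(0),\,w+\epsilon^{-1/2}\int u\,dt)$ has finite relative entropy, and $u^{\sP}(t)$ is the conditional expectation of $u(t)$ given the past of this pair. Hence $u^{\sP}$ has the same state law as $u$, and $C_t(u^{\sP})\le C_t(u)$.
\end{itemize}
Under $\sR$ and given $x(0)$, the state $x(1)$ is Gaussian with covariance $\epsilon M$. Multiplying $\sR$ by the ratio of $\rho_1$ to this Gaussian density and using (E1) shows that $\cU$ is not empty. For $\epsilon=0$ this follows from controllability. Thus $a_*<\infty$. Two controls can be mixed by tossing a coin at time $0$, so the profiles $t\mapsto C_t(u)$, $u\in\cU$, form a convex set of continuous functions.

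The proofs rest on three lemmas. For a deterministic input $v\in L^2$, let $\xi$ solve $\dot\xi=A\xi+Bv$ with $\xi(0)=0$. For a weight $m$ and a symmetric matrix $G$, put
\[
\cQ_G(v)=\int_0^1m\,(\|v\|^2+\xi'Q\xi)\,dt+\xi(1)'G\xi(1).
\]
The first lemma is classical. We include its proof because $m$ may be discontinuous.

\begin{lemma}\label{lem:ric}
If $\cQ_G(v)>0$ for all $v\ne0$, then \eqref{eq:ric} has a symmetric solution on $[0,1]$ with $P(1)=G$. For any symmetric solution on $[0,1]$ and any control,
\begin{equation}\label{eq:square}
\begin{split}
L_m(u)={}&\mE\int_0^1m\big[\|u+m^{-1}B'Px\|^2+V_0\big]dt\\
&+\mE\big[x(0)'P(0)x(0)-x(1)'P(1)x(1)\big]+\epsilon\int_0^1\tr(B'PB)\,dt .
\end{split}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $(X,Y)$ be the matrix solution of the Hamiltonian system
\begin{equation}\label{eq:ham}
\dot\xi=A\xi-m^{-1}BB'p,\qquad \dot p=-mQ\xi-A'p
\end{equation}
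with $X(1)=I$ and $Y(1)=G$. Suppose that $X(s)e=0$ for some $s$ and some $e\neq0$. Take $v=0$ before $s$ and $v=-m^{-1}B'Ye$ after $s$. Then $\xi=Xe$ on $[s,1]$, so $v\ne0$, and on that interval $\frac d{dt}(\xi'Ye)=-m(\|v\|^2+\xi'Q\xi)$. Hence $\cQ_G(v)=0$, a contradiction. So $X$ is invertible and $P=YX^{-1}$ solves \eqref{eq:ric}. It is symmetric by uniqueness. It\^o's formula for $x'Px$ gives \eqref{eq:square}.
\end{IEEEproof}

\begin{lemma}\label{lem:stab}
Let $\epsilon\ge0$ and let $m$ be a weight with $J_m>-\infty$.
\begin{itemize}
\item[(a)] Equation \eqref{eq:ric} has a symmetric solution on $[0,1]$.
\item[(b)] $L_m$ has a minimizer $u^m$ in $\cU$, and the joint law of its state and input is unique. If $\epsilon>0$, then $u^m(t)$ is a function of $(t,x(t))$.
\item[(c)] Let $u_j$ be controls for noise levels $\epsilon_j\to\epsilon$, whose initial and final laws converge to $\rho_0$ and $\rho_1$ in $W_2$. Then $\liminf L_m(u_j)\ge J_m$. If $L_m(u_j)\to J_m$, then their state laws converge weakly to that of $u^m$, and $C_t(u_j)\to C_t(u^m)$ uniformly in $t$.
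\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: there are no conjugate points.} Let $v\ne0$ have $\xi(1)=0$. Take $u\in\cU$ and a random sign $\sigma$ known at time $0$. Then $u+\theta\sigma v\in\cU$ for all real $\theta$, and since $V_0$ is bounded,
\[
L_m(u+\theta\sigma v)=\theta^2\cQ_0(v)+2\theta\,\mE\Big[\sigma\int_0^1m\,(u'v+x'Q\xi)\,dt\Big]+O(1).
\]
Hence $\cQ_0(v)\ge0$. Suppose that $\cQ_0(v)=0$. Then $v$ minimizes $\cQ_0$ subject to $\xi(1)=0$, so there is $p$ such that $mv=-B'p$ and $(\xi,p)$ solves \eqref{eq:ham}. We have $p(1)\ne0$, since otherwise $(\xi,p)\equiv0$. It\^o's formula for $p'x$ gives
\begin{equation}\label{eq:cross}
\mE\Big[\sigma\int_0^1m\,(u'v+x'Q\xi)\,dt\Big]=\mE\big[\sigma\,(p(0)'x(0)-p(1)'x(1))\big].
\end{equation}
Split $\rho_1$ into two halves at a median of $y\mapsto p(1)'y$. Each half, once normalized, has finite entropy and can be reached from $\rho_0$. Let $\sigma$ be a fair sign independent of $x(0)$, and let $u$ steer to the upper or the lower half according to $\sigma$. Then $u\in\cU$ and \eqref{eq:cross} is not zero, so $J_m=-\infty$. This contradiction shows that $\cQ_0(v)>0$.

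It follows that $\cQ_{jI}$ is positive definite for some $j$. Otherwise there are $v_j$ with $\int m\|v_j\|^2dt=1$ and $\cQ_{jI}(v_j)\le0$. Along a subsequence, $v_j\to v$ weakly and $\xi_j\to\xi$ uniformly. Then $\xi(1)=0$ and $\int m\,\xi'Q\xi\,dt\le-1$, so $v\ne0$ and $\cQ_0(v)\le0$, which is impossible. Lemma \ref{lem:ric} now gives (a). Fix such a solution $P$.

\emph{Step 2: compactness.} Let $u_j$ be as in (c), with $L_m(u_j)$ bounded above. By \eqref{eq:square}, the processes $v_j=u_j+m^{-1}B'Px_j$ have bounded expected energy. Moreover,
\begin{equation}\label{eq:closed}
dx_j=(A-m^{-1}BB'P)x_j\,dt+Bv_j\,dt+\sqrt{\epsilon_j}\,B\,dw_j .
\end{equation}
Hence the laws of the continuous processes $(x_j,w_j,\int B\,dw_j,\int v_j\,dt)$ are tight. By Skorokhod's theorem, a subsequence can be realized on one probability space so as to converge almost surely. There $v_j$ converges weakly in $L^2$ to the derivative $v$ of the last component of the limit.

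The increments of $w_j$ are independent of the past of all four processes. This property and the linear equation \eqref{eq:closed} both pass to the limit. So $u=v-m^{-1}B'Px$ belongs to $\cU$. In \eqref{eq:square}, the term $\mE\int m\|v_j\|^2dt$ is weakly lower semicontinuous and all other terms converge. Thus $L_m(u)\le\liminf L_m(u_j)$ along the subsequence. This proves that a minimizer exists, and it proves the first claim of (c).

If $L_m(u_j)\to J_m$, then $u$ is a minimizer and the weighted norms of $v_j$ converge to that of $v$. So $v_j\to v$ strongly. The initial states and the noise terms also converge in $L^2$, because they converge almost surely and their norms converge. By \eqref{eq:closed}, $x_j\to x$ and $u_j\to u$ in $L^2$, and hence $C_t(u_j)\to C_t(u)$ uniformly. The second claim of (c) will follow from uniqueness.

\emph{Step 3: uniqueness.} Let $\epsilon>0$. By (E2), a minimizer coincides with its conditional expectation $u^{\sP}$. By (E1),
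\[
L_m(u^{\sP})=\int\Big[2\epsilon\,\mD_t(\sP\|\sR)+\mE_{\sP}\int_0^tV\,ds\Big]\mu(dt).
\]
This is strictly convex in $\sP$ because $\mu(\{1\})>0$, so $\sP$ is unique. Next put $\hat u(t,y)=\mE[u(t)\,|\,x(t)=y]$. By the mimicking theorem \cite[Cor.~3.7]{BS}, equation \eqref{eq:sys} with the feedback $\hat u$ has a weak solution with the same one-time marginals as $x$. Its cost is lower by $\mE\int m\|u-\hat u(t,x)\|^2dt$, so this quantity vanishes.

Let $\epsilon=0$. Denote by $\Psi$ the transition matrix of $A-m^{-1}BB'P$, and put $M_m=\int_0^1m^{-1}\Psi(1,t)BB'\Psi(1,t)'dt$. This matrix is nonsingular, since feedback does not change the reachable set. The least value of $\int m\|v\|^2dt$ needed to join $y_0$ to $y_1$ is $(y_1-\Psi(1,0)y_0)'M_m^{-1}(y_1-\Psi(1,0)y_0)$, and a single $v$ attains it. So the minimizers correspond to the couplings of $\rho_0$ and $\rho_1$ that maximize
\begin{equation}\label{eq:theta}
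\mE[x(0)'\Theta^{-1}x(1)],\qquad \Theta=M_m(\Psi(1,0)')^{-1}.
\end{equation}
Since $\rho_1$ has a density, there is only one such coupling by Brenier's theorem \cite{Bre}.
\end{IEEEproof}

We turn to the experiment. The history of a cloud is a list $\gamma$ of $N$ pairs $(x^i(0),z^i)$. Put $U_t(\gamma)=\frac1{2\epsilon}\sum_i\int_0^tV(s,x^i(s))ds$, and let $\cN_t$ be the countable set of clouds alive at time $t$ in $K$ trials. The many-to-one formula \cite{HR} states that, for $g\ge0$ depending on the history up to time $t$,
\begin{equation}\label{eq:mto}
\mE\sum_{\alpha\in\cN_t}g(\gamma_\alpha)=K\int g\,e^{-U_t}\,d\sR^{\otimes N}.
\end{equation}
The next lemma says that any rule for picking a successful cloud, even with hindsight, defines a control that respects the budget. The passage from $N$ particles to one is due to Csisz\'ar \cite{Csi}.

\begin{lemma}\label{lem:select}
Let $\cE$ be an event of positive probability. On $\cE$, let $\pi$ be a finitely supported probability distribution on the successful clouds, which may depend on the whole outcome. Let $\pi^t$ be the induced distribution of the ancestor at time $t$. Suppose that on $\cE$ the Shannon entropy of $\pi^t$ is at least a constant $s_t\ge0$. Then there is a control $u$ with
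\begin{equation}\label{eq:select}
C_t(u)\le\frac{2\epsilon}N\Big(\log\frac{2K}{\mP(\cE)}-s_t\Big)\qquad\text{for all }t\in[0,1],
\end{equation}
whose state law is a mixture of the empirical path distributions of clouds charged by $\pi$. Its initial and final laws are within $\delta_N$ of $\rho_0$ and $\rho_1$ in $W_2$.
\end{lemma}
\begin{IEEEproof}
Choose an event $\cE'\subset\cE$, of probability $q\ge\mP(\cE)/2$, on which the trajectories of all clouds charged by $\pi$ lie in a fixed ball. Let $\mathbf P=\mE[\sum_\alpha\pi_\alpha\delta_{\gamma_\alpha}|\,\cE']$ be the law of the selected history. Under $\mathbf P$ the functions $U_t$ are bounded. By \eqref{eq:mto}, the restriction of $\mathbf P$ to $[0,t]$ has a density $g\le1/q$ with respect to $Ke^{-U_t}\sR^{\otimes N}$. In particular $\mathbf P$ has finite relative entropy. Jensen's inequality and \eqref{eq:mto} give
\[
\int\log g\,d\mathbf P+s_t
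\le\mE\Big[\sum_{\beta\in\cN_t}\pi^t_\beta\log\frac{g(\gamma_\beta)}{\pi^t_\beta}\,\Big|\,\cE'\Big]
\le\log\mE\Big[\sum_{\beta\in\cN_t}g(\gamma_\beta)\,\Big|\,\cE'\Big]\le\log\frac1q .
\]
That is, $\mD_t(\mathbf P\|\sR^{\otimes N})+\int U_t\,d\mathbf P\le\log(K/q)-s_t$.

Let $\sP$ be the average of the $N$ one-particle marginals of $\mathbf P$. Superadditivity and convexity of relative entropy give $N\mD_t(\sP\|\sR)\le\mD_t(\mathbf P\|\sR^{\otimes N})$. By (E1), $u=u^{\sP}$ satisfies \eqref{eq:select}. Its state law is the stated mixture by construction, and the last assertion follows from the convexity of $W_2^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\emph{Part (ii).} This part, apart from the feedback form, is also valid for $\epsilon=0$. Let $u$ be feasible in \eqref{eq:budget} and put $e(t)=\mE\int_0^t\|u\|^2ds$. With $c$ independent of $u$,
\[
e(t)\le a+c\int_0^t(1+\mE\|x(s)\|^2)ds,\qquad \mE\|x(s)\|^2\le c\,(1+e(s)).
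\]
Gronwall's inequality bounds $e(1)$, so $F(a)>-\infty$. Since $a>a_*$, some $\bar u\in\cU$ has $\max_tC_t(\bar u)<a$, and in particular $F(a)<a$. The Lagrange multiplier theorem for strictly feasible convex problems \cite[\S8.3]{Lue} yields a finite measure $\lambda\ge0$ on $[0,1]$ with
\[
F(a)=\inf_{u\in\cU}\Big\{C_1(u)+\int(C_t(u)-a)\,\lambda(dt)\Big\}.
\]
Let $m$ be the weight of $\mu=\delta_1+\lambda$. Then $J_m>-\infty$, and every control satisfies
\begin{equation}\label{eq:gap}
L_m(u)-J_m=C_1(u)-F(a)+\int(C_t(u)-a)\,\lambda(dt).
\end{equation}
So a minimizing sequence for \eqref{eq:budget} is minimizing for $L_m$. By Lemma \ref{lem:stab}(c), $u^m$ is feasible and $C_1(u^m)=F(a)$. By \eqref{eq:gap}, every solution of \eqref{eq:budget} minimizes $L_m$, and $\lambda$ is carried by $\{t:C_t(u^m)=a\}$. This set does not contain $1$, so $m(1)=1$. Lemma \ref{lem:stab}(b) completes the proof of (ii), with $u_a=u^m$. If the set is empty, then $m\equiv1$ and $F(a)=J$.

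\emph{Lower bound in (iii).} Mix $u_a$ with $\bar u$ and apply (E2). This gives $u=u^{\sP}\in\cU$ with $\max_tC_t(u)<a$ and with $C_1(u)$ at most $F(a)$ plus an arbitrarily small amount. Take $0<\eta<a-\max_tC_t(u)$, and define
\[
\Lambda_t(\gamma)=e^{U_t(\gamma)}\prod_{i=1}^N\ell_t(x^i(0),z^i).
\]
By (E1), under $\sP^{\otimes N}$ the process $2\epsilon\log\Lambda_t$ is a sum of $N$ independent, identically distributed continuous processes with integrable supremum and mean $C_t(u)$. Let $\cG$ be the set of successful histories which satisfy, for all $t$,
\begin{equation}\label{eq:good}
2\epsilon\log\Lambda_t\le N(C_t(u)+\eta),\qquad \sum_iV^-(t,x^i(t))\le Nc_0,
\end{equation}
where $c_0=1+\mE_{\sP}\sup_tV^-(t,x(t))$. The law of large numbers in the space of continuous functions gives $\sP^{\otimes N}(\cG)\to1$.

For a single trial, let $Y=\sum_{\alpha\in\cN_1}(\mathbf 1_{\cG}\Lambda_1)(\gamma_\alpha)$. By \eqref{eq:mto}, $\mE Y=\sP^{\otimes N}(\cG)$ and $\mE\sum_{\alpha\in\cN_t}\Lambda_t(\gamma_\alpha)=1$. Since $\ell$ is a martingale under $\sR$, the sum of $\Lambda_1$ over the descendants of a cloud alive at time $t$ has conditional mean $\Lambda_t$.

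Put $b=\exp\{\frac N{2\epsilon}(\max_tC_t(u)+\eta)\}$. The diagonal terms of $Y^2$ have total mean at most $b$. Group the other terms by the splitting event at which the two lines of descent separate. A splitting at time $t$ contributes only if \eqref{eq:good} holds at $t$. Its conditional mean contribution is then at most $2\Lambda_t^2\le2b\Lambda_t$, by independence of the two copies, and its rate is at most $Nc_0/2\epsilon$. Integrating over $t$, we obtain
\[
\mE Y^2\le(1+Nc_0/\epsilon)\,b=o(K).
\]
By Chebyshev's inequality, the average of $Y$ over the $K$ trials tends to $1$ in probability. Each term of $Y$ is at most $e^{N(C_1(u)+\eta)/2\epsilon}$. Hence $Z_N\ge\frac12e^{N(a-C_1(u)-\eta)/2\epsilon}$ with probability tending to one.

\emph{Upper bound in (iii).} Suppose that, along a subsequence, $Z_N\ge e^{N(a-F(a)+\eta)/2\epsilon}$ with probability bounded away from zero. Let $\pi$ be uniform on a finite set of at least that many successful clouds. Lemma \ref{lem:select} gives controls $u_N$ with $\max_tC_t(u_N)\le a+o(1)$ and $C_1(u_N)\le F(a)-\eta+o(1)$. By \eqref{eq:gap}, this contradicts Lemma \ref{lem:stab}(c).

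\emph{Parts (iv) and (v).} By (iii), there are $\eta_N\to0$ such that $|\frac{2\epsilon}N\log Z_N-a+F(a)|\le\eta_N$ with probability tending to one. Consider any events $\cE_N$ on which this holds and whose probabilities are bounded away from zero. On $\cE_N$, let $\pi$ be uniform on a set that contains at least a fixed fraction of the successful clouds. The controls of Lemma \ref{lem:select} then satisfy $\max_tC_t(u_N)\le a+o(1)$ and $C_1(u_N)\le F(a)+o(1)$. By \eqref{eq:gap} and Lemma \ref{lem:stab}(c),
\begin{equation}\label{eq:conv}
\mE f(x_N)\to\mE f(x_a),\qquad C_t(u_N)\to C_t(u_a),
\end{equation}
where $x_N$ and $x_a$ are the states of $u_N$ and $u_a$. The same is true along subsequences.

If (iv) fails then, after replacing $f$ by $-f$ if necessary, we may take $\pi$ uniform on the successful clouds with $\frac1N\sum_if(x^i)>\mE f(x_a)+\eta$. This contradicts the first limit in \eqref{eq:conv}.

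For (v), take $\pi$ uniform on all successful clouds. If the entropy of $\pi^t$ exceeded $\eta^2N$ with probability bounded away from zero, \eqref{eq:select} would give $C_t(u_N)\le a-2\epsilon\eta^2+o(1)$. This contradicts the second limit in \eqref{eq:conv}. When the entropy is at most $\eta^2N$, the ancestors with $\pi^t_\beta<e^{-\eta N}$ have total mass at most $\eta$, and there are at most $e^{\eta N}$ others.

\emph{Part (i).} For every $a>a_*$ we have $Kp_N\ge\mP(Z_N>0)\to1$. So $a_N=\frac{2\epsilon}N\log(2/p_N)$ satisfies $\limsup a_N\le a_*$. Conversely, Lemma \ref{lem:select} with one trial gives controls with $\max_tC_t(u_N)\le a_N$.

Separate the profiles of $\cU$ from the open convex set of continuous functions with maximum below $a_*$. This gives a probability measure $\nu$ on $[0,1]$ with $\int C_t(u)\nu(dt)\ge a_*$ on $\cU$. Take $\mu$ and $m$ from part (ii), for any budget above $a_*$. For $\theta>0$, the weight $m_\theta$ of $\mu+\theta\nu$ has $J_{m_\theta}\ge J_m+\theta a_*$. Lemma \ref{lem:stab}(c) therefore gives
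\[
J_m+\theta a_*\le\liminf L_{m_\theta}(u_N)\le(m(0)+\theta)\liminf a_N .
\]
Letting $\theta\to\infty$, we obtain $\liminf a_N\ge a_*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gauss}]
We first show that, for any weight with $J_m>-\infty$, the minimizer is $u^m=-m^{-1}B'Px$ for a solution $P$ of \eqref{eq:ric}. Let $\phi(S)$ be the infimum of $L_m$ over controls with $x(0)\sim\rho_0$ and $\mE\,x(1)x(1)'=S$. This function is convex. It never equals $-\infty$, by Lemma \ref{lem:stab}(a) and \eqref{eq:square}, and it is finite for $S>0$. Let $-G$ be a subgradient at $\Sigma_1$. Then
\[
\tilde L(u)=L_m(u)+\mE\,x(1)'Gx(1)
\]
is bounded below on all controls that start from $\rho_0$, and its infimum is unchanged by the constraint $\mE\,x(1)x(1)'=\Sigma_1$.

Test $\tilde L$ with $u=\theta\sigma v$, where the sign $\sigma$ is a function of $x(0)$. The coefficient of $\theta^2$ is $\cQ_G(v)$, so $\cQ_G\ge0$. Suppose that $\cQ_G(v)=0$ with $v\ne0$. Then $mv=-B'p$ for a solution $(\xi,p)$ of \eqref{eq:ham} with $p(1)=G\xi(1)$, and $p(0)\ne0$ because $\xi(0)=0$. By \eqref{eq:cross}, the coefficient of $\theta$ is $2\mE[\sigma p(0)'x(0)]$. It is positive when $\sigma$ is the sign of $p(0)'x(0)$, so $\tilde L$ is unbounded below, a contradiction.

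Lemma \ref{lem:ric} therefore gives a solution with $P(1)=G$, and by \eqref{eq:square}, $\tilde L(u)$ equals $\mE\int m\|u+m^{-1}B'Px\|^2dt$ plus a constant. So there are controls with final second moment $\Sigma_1$ for which this integral tends to zero. By \eqref{eq:closed}, the feedback $-m^{-1}B'Px$ itself produces the final covariance $\Sigma_1$. Its state is Gaussian, so it belongs to $\cU$ and minimizes $L_m$.

Applying this to the weight constructed in the proof of Theorem \ref{thm:main}(ii) gives a solution of \eqref{eq:system}. Conversely, for any solution of \eqref{eq:system}, the control $u=-B'\Pi x$ is feasible and minimizes $L_m$ on $\cU$ by \eqref{eq:square}. For every feasible $\tilde u$,
\[
C_1(\tilde u)\ge L_m(\tilde u)-a(m(0)-1)\ge L_m(u)-a(m(0)-1)=C_1(u).
\]
Thus $u$ is the solution of \eqref{eq:budget}.

Finally, suppose that $m$ jumps at $t$. Then $C(t)=a$, so $0<t<1$ and $\dot C(t^-)\ge0\ge\dot C(t^+)$. On the other hand,
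\[
\dot C(t^+)-\dot C(t^-)=\big(m(t^+)^{-2}-m(t^-)^{-2}\big)\tr(B'P\Sigma PB)\ge0 .
\]
As $\Sigma(t)>0$, we conclude that $B'P=0$ and $\tr(Q\Sigma)+V_0=0$ at time $t$. The first identity shows that the gain is continuous. The second is impossible under the stated sign conditions.
\end{IEEEproof}

We can now say when the solution of \cite{III} is the one observed.

\begin{cor}\label{cor:old}
Let $\epsilon>0$, $a>a_*$ and $J>-\infty$, and let $u^1$ minimize $C_1$ over $\cU$. The state laws of $u_a$ and $u^1$ coincide if and only if $a\ge\max_tC_t(u^1)$. If $V\ge0$, this holds for every $a>a_*$.
\end{cor}
\begin{IEEEproof}
If $u^1$ is feasible, it solves \eqref{eq:budget}. Conversely, both controls are feedbacks, and by optimality they are orthogonal to the kernel of $B$. Each is therefore determined by the drift of its state, so equal state laws give equal cost profiles. If $V\ge0$, all profiles are nondecreasing and $\max_tC_t(u^1)=J=a_*$.
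\end{IEEEproof}

In some cases a single trial, conditioned on success, can also be described.

\begin{cor}\label{cor:single}
Let $\epsilon>0$ and let $m$ be a weight with $J_m>-\infty$. Suppose that $C_t(u^m)$ attains its maximum at every point of the support of $\mu$. Condition one trial on yielding a successful cloud. Then, for all $f$ and $\eta$, the probability that every successful cloud is $(f,\eta)$-close to $u^m$ tends to one.
\end{cor}
\begin{IEEEproof}
We have $J_m=m(0)\max_tC_t(u^m)$, while $L_m(u)\le m(0)\max_tC_t(u)$ for every control. Hence $J_m=m(0)a_*$. Let $x$ be the state of $u^m$. Suppose that, along a subsequence, a successful cloud with $\frac1N\sum_if(x^i)>\mE f(x)+\eta$ exists with probability at least a fixed multiple of $p_N$. Select one such cloud. By Lemma \ref{lem:select} and Theorem \ref{thm:main}(i), the resulting controls satisfy $\max_tC_t(u_N)\le a_*+o(1)$, so $\limsup L_m(u_N)\le J_m$. This contradicts Lemma \ref{lem:stab}(c). The same argument applies to $-f$.
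\end{IEEEproof}

\begin{cor}\label{cor:mismatch}
Let $\epsilon>0$, let $m$ be a continuous weight, and let the marginals be as in Theorem \ref{thm:gauss}. For continuous symmetric $Q_0$, consider the problem of steering
\[
dx=Ax\,dt+m^{-1/2}B\tilde u\,dt+\sqrt\epsilon\,B\,dw
\]
from $\rho_0$ to $\rho_1$ at least cost $\mE\int_0^1(\|\tilde u\|^2+x'Q_0x)dt$. Suppose that its value is finite, and let $r(t)$ be the optimal expected running cost. Then its solution is the most likely evolution, in the sense of Corollary \ref{cor:single}, for $V(t,x)=(x'Q_0(t)x-r(t))/m(t)$.
\end{cor}
\begin{IEEEproof}
With $u=m^{-1/2}\tilde u$ and $Q=Q_0/m$, the cost is $L_m(u)$ for $V_0=0$. By the first part of the proof of Theorem \ref{thm:gauss}, $r$ is continuous. Taking $V_0=-r/m$ leaves the minimizer unchanged and makes $C_t(u^m)\equiv0$.
\end{IEEEproof}

When $Q_0=0$, the experiment of Corollary \ref{cor:mismatch} can be run with duplication alone. Its rate depends on the data of the problem but not on the positions of the particles.

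\section{Zero-noise and long-horizon limits}\label{sec:limits}

For $\epsilon=0$, problem \eqref{eq:budget} is a mass transport problem with a budget. Transport with a nonnegative linear-quadratic cost was studied in \cite{HPR}, and the Gaussian case in \cite{III}. With a budget, an optimal map exists for every $Q$. We indicate the noise level by a superscript.

\begin{thm}\label{thm:zero}
Let $a>a_*^0$. For $\epsilon=0$, problem \eqref{eq:budget} has a solution, unique in law. If $\rho_0$ has a density, then $x(1)=\Theta\nabla\varphi(x(0))$ for an invertible matrix $\Theta$ and a convex function $\varphi$. Moreover, $a>a_*^\epsilon$ for small $\epsilon$. As $\epsilon\to0$, $F^\epsilon(a)\to F^0(a)$ and the optimal state laws converge weakly.
\end{thm}
\begin{IEEEproof}
Existence and uniqueness were shown in the proof of Theorem \ref{thm:main}(ii). Let $m$ be the weight obtained there. The form of the map follows from \eqref{eq:theta} and Brenier's theorem.

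We claim that the profile of any $u\in\cU^0$ is a uniform limit of profiles from $\cU^\epsilon$. Let $y$ be the final state of $u$, and put $\tilde y=y+\sqrt\epsilon\,\zeta$ with $\zeta$ independent and standard Gaussian. Reveal $x(0)$, $u$ and $\zeta$ at time $0$, and drive \eqref{eq:sys} with $u$ and a new Wiener process. The final state is then conditionally Gaussian, with mean $y$ and covariance $\epsilon M$.

By (E1), applied conditionally, an additional input changes this conditional law into the law of $y$ given $\tilde y$. The new final state $\hat y$ has law $\rho_1$, and $\mE\|\hat y-y\|^2\le2n\epsilon$. Writing $h$ for differential entropy, the additional input has expected energy
\[
\mE\,(\hat y-y)'M^{-1}(\hat y-y)+\epsilon\log\det(2\pi\epsilon M)-2\epsilon\big[h(y)+h(\sqrt\epsilon\zeta)-h(\tilde y)\big]=O(\epsilon).
\]
Here the terms in $\log\epsilon$ cancel and $h(\tilde y)$ is bounded above. Inputs and states therefore converge in $L^2$, which proves the claim.

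Apply the claim to strictly feasible, nearly optimal controls. It gives $a>a_*^\epsilon$ for small $\epsilon$ and $\limsup F^\epsilon(a)\le F^0(a)$. By \eqref{eq:gap}, the optimal controls satisfy $\limsup L_m(u_a^\epsilon)\le J_m^0$, and Lemma \ref{lem:stab}(c) completes the proof.
\end{IEEEproof}

All of the above carries over to a horizon $[0,T]$ by a change of time. Write $F_T(a)$ for the value, with $\epsilon$ and the marginals fixed. For $\epsilon>0$, the quantity $a-F_T(a)$ is the exponent in the number of successful clouds. Under pure creation its growth can be read from a transfer function.

\begin{thm}\label{thm:long}
Let $(A,B)$ be constant and controllable, with all eigenvalues of $A$ in the closed left half-plane. Let $V=-\|Dx\|^2$ for a constant matrix $D$, and put $\mathsf G(s)=D(sI-A)^{-1}B$. Suppose that $\|\mathsf G(s)\|>1$ somewhere in the open right half-plane, and let $\sigma_*$ be the supremum of $\operatorname{Re}s$ over such points. Then every $a>0$ exceeds the threshold $a_*$ for large $T$, and
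\[
\lim_{T\to\infty}\frac1T\log\big(a-F_T(a)\big)=2\sigma_* .
\]
\end{thm}
\begin{IEEEproof}
Let $\sigma>\sigma_*$. Since $\mathsf G$ vanishes at infinity, the maximum principle gives $g=\sup_{\operatorname{Re}s=\sigma}\|\mathsf G(s)\|<1$. Put $\|y\|_\sigma^2=\mE\int_0^Te^{-2\sigma t}\|y\|^2dt$. For a feasible $u$, the weight $e^{-2\sigma t}$ gives $\|u\|_\sigma^2\le a+\|Dx\|_\sigma^2$. Plancherel's theorem gives $\|Dx\|_\sigma\le g\|u\|_\sigma+c$, where $c$ bounds the uncontrolled motion and does not depend on $T$. So $\|Dx\|_\sigma$ is bounded uniformly in $u$ and $T$, and $-C_T(u)\le e^{2\sigma T}\|Dx\|_\sigma^2$. This is the upper bound.

For the lower bound, take $s$ with $\sigma=\operatorname{Re}s>0$ and a complex unit vector $v$ with $\|\mathsf G(s)v\|>1$. Apply $u=\operatorname{Re}(\kappa e^{i\vartheta}e^{st}v)$, where $\vartheta$ is an independent uniform phase. The response to this input is uncorrelated with the uncontrolled motion, and $e^{At}$ grows at most polynomially. Hence
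\[
\mE\|u(t)\|^2=\tfrac12\kappa^2e^{2\sigma t},\qquad \mE\|Dx(t)\|^2\ge\tfrac12\kappa^2e^{2\sigma t}\big(\|\mathsf G(s)v\|^2+o(1)\big).
\]
So $C_t(u)\le\kappa^2(c_1-c_2e^{2\sigma t})$, with $c_1,c_2>0$ independent of $\kappa$. Fix $\kappa>0$ with $\kappa^2c_1<a$. Then also $\mE\|x(t)\|^2\le c_3e^{2\sigma t}$.

By the spectral assumption, a state $y$ of the noiseless system can be driven to $0$ in time $L$ with energy at most $\theta_L\|y\|^2$, where $\theta_L\to0$ as $L\to\infty$ \cite{PZ}. At time $T-L$, switch to the sum of this input and one that steers \eqref{eq:sys} from $0$ to $\rho_1$. The energy spent is at most $2\theta_Lc_3e^{2\sigma(T-L)}+c_L$. Fix $L$ with $4\theta_Lc_3\le\kappa^2c_2$. Since $V\le0$, for $T-L\le t\le T$ we have
\[
C_t\le\kappa^2c_1+c_L-\tfrac12\kappa^2c_2e^{2\sigma(T-L)} .
\]
For large $T$ this control is strictly feasible, and it gives the rate $2\sigma$. Finally, $\sigma$ can be taken arbitrarily close to $\sigma_*$.
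\end{IEEEproof}

\section{Examples}\label{sec:ex}

Consider $dx=u\,dt+\sqrt\epsilon\,dw$ on $[0,1]$, with $V=-\omega^2x^2$ and centered Gaussian marginals. Then \eqref{eq:system} reads
\[
\dot\Pi=\Pi^2+\omega^2-\frac{\dot m}m\,\Pi,\qquad \dot\Sigma=-2\Pi\Sigma+\epsilon,\qquad \dot C=(\Pi^2-\omega^2)\Sigma .
\]
Write $\Pi=\omega\tan\theta$. Where $m$ is constant, $\dot\theta=\omega$. So for $\omega\ge\pi$ there is no solution with $m\equiv1$, and $J=-\infty$ by Lemma \ref{lem:stab}(a).

With a budget, $\theta$ may pause at $-\pi/4$, where $\dot C=0$ and $\dot m=-2\omega m$. Let $\theta$ rise from $-\arctan s$ to $-\pi/4$, pause for a time $\tau$, and then rise to $\arctan r$. The quantity $\Sigma/\cos^2\theta-(\epsilon/\omega)\tan\theta$ is constant on the first and last arcs and grows like $e^{2\omega t}$ during the pause. On the first and last arcs we also have $\dot C=\epsilon\Pi-\frac d{dt}(\Pi\Sigma)$. Requiring $C=a$ during the pause gives
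\begin{subequations}\label{eq:ex}
\begin{align}
a&=\frac\omega2\Sigma_0(s-1)^2+\frac\epsilon2\Big(s-1-\log\frac{1+s^2}2\Big),\label{eq:exa}\\
\Sigma_1(1+r^2)-\frac\epsilon\omega r&=\Big(\Sigma_0(1+s^2)+\frac\epsilon\omega s\Big)e^{2\omega\tau},\qquad \omega\tau=\omega-\arctan s-\arctan r,\label{eq:exb}\\
a-C(1)&=\frac\omega2\Sigma_1(1+r)^2-\frac\epsilon2\Big(1+r+\log\frac{1+r^2}2\Big).
\end{align}
\end{subequations}
Equation \eqref{eq:exa} determines $s>1$. If \eqref{eq:exb} has a root $r>-1$ with $\tau\ge0$ and $C(1)\le a$, we have a solution of \eqref{eq:system}, because on the last arc $C$ first decreases and can only increase afterwards.

For fixed $a>0$, this is the case for all large $\omega$. Indeed $s\to1$, and \eqref{eq:exb} has a positive root with $\Sigma_1r^2\sim2\Sigma_0e^{2\omega-3\pi/2}$. The same construction with $a/2$ shows that $a>a_*$. Therefore
\[
a-F(a)\sim\omega\,\Sigma_0\,e^{2\omega-3\pi/2}\qquad(\omega\to\infty),
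\]
although $J=-\infty$. A typical successful cloud first spends the whole budget on spreading out. It then expands at the rate at which creation just pays for the motion, and finally it contracts onto the target.

The budget also matters before the conjugate point. The solution of \cite{III} has $\tau=0$, so $s\to\infty$ as $\omega\nearrow\pi$. Its peak cost is at least the right-hand side of \eqref{eq:exa} and diverges, while $a_*$ stays bounded. By Corollary \ref{cor:old}, for any fixed budget above the threshold, that solution ceases to be observed strictly before $\omega=\pi$.

As a second example, take the inertial particles of \cite{III}, that is, the double integrator with $Q=-\omega^2I$. Here $\|\mathsf G(s)\|^2=\omega^2(|s|^{-2}+|s|^{-4})$, and Theorem \ref{thm:long} applies with
\[
\sigma_*^2=\tfrac12\big(\omega^2+\sqrt{\omega^4+4\omega^2}\big).
\]
For the value $Q=-5I$ used there, $\sigma_*\approx2.42$. In the scalar example $\sigma_*=\omega$, which agrees with the doubly exponential growth rate found in \cite{BBHH} for a single branching Brownian particle.

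\section{Conclusion}

For a cloud that branches as a whole, Schr\"odinger's question with creation leads to optimal steering under a bound on the accumulated cost. Under the assumptions of Section \ref{sec:main}, and above the feasibility threshold, this problem is well posed for every $Q$ and its solution is the evolution that is observed. It reduces to the problem of \cite{III} when there is only killing. Lemma \ref{lem:select} uses nothing about the branching mechanism beyond \eqref{eq:mto}, so the bound is necessary in any genealogical model whose mean is the Feynman--Kac weight.

Two questions remain. We have described a single trial conditioned on success only under the hypothesis of Corollary \ref{cor:single}. Also, Corollary \ref{cor:mismatch} covers noise and input matrices that differ by a monotone scalar factor. We do not know of a comparable experiment when their ranges differ.

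\end{document}
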